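# A Simpler Proof of the Guarantee of Policy-Guided Heuristic Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy-guided Heuristic Search (PHS) comes with a bound on its search loss in terms of a policy and a heuristic. The existing proof relies on the order in which best-first search expands nodes under a non-monotone evaluation function, and then covers the search tree with root-to-leaf paths. We give a self-contained proof that needs neither step. One classical observation about the queue yields termination, optimality of the returned solution, and a tree containing all expanded nodes. Over this tree the losses are differences of path losses, and only the leaves survive their cancellation. The same argument gives a sharper bound and extends to safe state pruning.

## 1 Introduction

We consider deterministic single-agent search, where the aim is to reach a solution with little search effort. Levin Tree Search (LevinTS) bounds this effort in terms of the probability that a policy gives to the solution (Orseau et al., 2018). PHS adds a heuristic and allows arbitrary non-negative losses, and its guarantee is the main theorem of Orseau and Lelis (2021, Theorem 1).

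Their proof uses two global facts. The first is that best-first search orders any two nodes by the largest value found on their paths from the root. The second is that the relevant tree is the union of its root-to-leaf paths, so that a union bound applies. Later work quotes the guarantee (Tuero et al., 2025), keeps the sum over paths in the case of LevinTS (Orseau et al., 2023), or changes the cost function to avoid counting shared ancestors repeatedly (Orseau et al., 2024).

In this note we prove the theorem without either fact. We compare the extracted node with just one other node of the queue, and the path loss of a node with just that of its parent. The original proof is already short, so the gain is in what must be checked more than in the number of lines. In about the same space we also prove that PHS returns a solution, which the original leaves implicit.

## 2 Notation and Background

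We keep the notation of Orseau and Lelis (2021). The search tree has root $n_0$. A node $n$ has a finite set of children $\mathcal C(n)$ and, unless it is the root, a parent $\mathrm{par}(n)$. Its ancestors, among which we count $n$, form the set $\mathrm{anc}_*(n)$. The set of solution nodes is $\mathcal N_{\mathcal G}$.

Each node has a loss $\ell(n)\in[0,\infty]$ and a path loss $g(n)=\sum_{n'\in \mathrm{anc}_*(n)}\ell(n')$. We set $g(\mathrm{par}(n_0))=0$. As in the original setting, the losses along every infinite path sum to infinity.

A policy satisfies $\pi(n_0)=1$ and $\pi(n')=\pi(n)\pi(n'|n)$ for $n'\in\mathcal C(n)$, where the $\pi(n'|n)$ are non-negative and sum to at most 1 over $\mathcal C(n)$. A heuristic factor is a function $\eta$ with values in $[1,\infty]$. Define

$$
\varphi(n)=\eta(n)\frac{g(n)}{\pi(n)},\qquad
\varphi^+(n)=\max_{n'\in\mathrm{anc}_*(n)}\varphi(n'),
$$

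with $\varphi(n)=\infty$ if $\pi(n)=0$ or $\eta(n)=\infty$. Note that $g\le\varphi\le\varphi^+$.

PHS starts with a queue holding $n_0$ and repeatedly extracts a node $n$ of least $\varphi$-value, with arbitrary tie-breaking. It pays $\ell(n)$, returns $n$ if it is a solution, and otherwise inserts the children of $n$. It fails if the queue is empty. The search loss $L(\mathrm{PHS},n^*)$ is the total paid up to and including $n^*$. As in the original theorem, no state is pruned; Appendix A lifts this restriction.

### 2.1 Background

The ideas we use are classical. Hart et al. (1968, Lemma 1) observed that the queue retains a node of a path that is not yet fully explored. Dechter and Pearl (1985) used this for general evaluation functions, with the min-max of the values along solution paths in the role of the optimal cost. Orseau et al. (2026, proof of Theorem 15) give a related argument, by induction from the costliest ancestor.

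Summing parent-to-child differences over a tree is the idea behind the leaf-average node-sum interchange of Rueppel and Massey (1994); see also Böcherer (2013). We use it with unit weights in place of probabilities.

The only result we take without proof is König's lemma (König, 1927): *a rooted tree with finite branching and no infinite path is finite.*

## 3 Policy-Guided Heuristic Search

The statement needs three more definitions from Orseau and Lelis (2021). When $\varphi^+(n)<\infty$, let $\eta^+(n)=\varphi^+(n)\pi(n)/g(n)$ if $g(n)>0$, and $\eta^+(n)=\eta(n)$ otherwise. Then $1\le\eta^+(n)<\infty$ and

$$
\varphi^+(n)=\eta^+(n)\frac{g(n)}{\pi(n)},\tag{1}
$$

both sides being zero when $g(n)=0$. Let $\mathcal N_\varphi(m)=\{n:\varphi^+(n)\le\varphi^+(m)\}$, which contains the ancestors of each of its nodes. Let $\mathcal L_\varphi(m)$ be its leaves, that is, its nodes that have no child in it.

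**Theorem 1** (PHS upper bound). *For any loss function, policy and heuristic factor, if some solution has a finite $\varphi^+$-value, then PHS returns a node $n^*\in\arg\min_{n\in\mathcal N_{\mathcal G}}\varphi^+(n)$, and*

$$
L(\mathrm{PHS},n^*)\le\frac{g(n^*)}{\pi(n^*)}\,\eta^+(n^*)\sum_{n\in\mathcal L_\varphi(n^*)}\frac{\pi(n)}{\eta^+(n)}.\tag{2}
$$

*Proof.* Let $m$ be any solution. Until PHS returns, the queue holds the shallowest ancestor of $m$ not yet extracted, so every extracted node has $\varphi$-value at most $\varphi^+(m)$. The ancestors of an extracted node are extracted nodes too, hence

$$
\text{every extracted node lies in }\mathcal N_\varphi(m).\tag{3}
$$

If $\varphi^+(m)<\infty$, then $g$ is bounded on $\mathcal N_\varphi(m)$, which is therefore finite by König's lemma. So PHS stops and, since its queue never empties, returns a solution $n^*$. By (3), $\varphi^+(n^*)\le\varphi^+(m)$ for every solution $m$.

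Now take $m=n^*$, and sum $\ell(n)=g(n)-g(\mathrm{par}(n))$ over $\mathcal N_\varphi(n^*)$. Each non-leaf occurs at least once as a parent, which cancels its own positive term. Thus

$$
L(\mathrm{PHS},n^*)
\le\sum_{n\in\mathcal N_\varphi(n^*)}\big[g(n)-g(\mathrm{par}(n))\big]
\le\sum_{n\in\mathcal L_\varphi(n^*)}g(n)
\le\varphi^+(n^*)\sum_{n\in\mathcal L_\varphi(n^*)}\frac{\pi(n)}{\eta^+(n)},
\tag{4}
$$

where the last step is (1) with $\varphi^+(n)\le\varphi^+(n^*)$. By (1) at $n^*$, this is (2). ∎

The same cancellation, applied to $\pi$, gives the LevinTS-style bound without a separate lemma on the probabilities of the leaves.

**Corollary 2** (No heuristic). *In Theorem 1, if $\eta=1$ everywhere, then $L(\mathrm{PHS},n^*)\le g(n^*)/\pi(n^*)$.*

*Proof.* Here $\varphi$ never decreases along a path, so $\eta^+=1$. Write $\mathcal N=\mathcal N_\varphi(n^*)$. Each bracket below is non-negative and equals $\pi(n)$ at a leaf, so the sum in (2) is at most

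$$
\sum_{n\in\mathcal N}\Big[\pi(n)-\sum_{n'\in\mathcal C(n)\cap\mathcal N}\pi(n')\Big]=\pi(n_0)=1.\qquad ∎
$$

Keeping the terms discarded in (4) improves the theorem.

**Corollary 3** (Sharper bound). *In Theorem 1, let $c(n)=|\mathcal C(n)\cap\mathcal N_\varphi(n^*)|$. The right-hand side of (2) can be reduced by*

$$
\sum_{n\in\mathcal N_\varphi(n^*)\setminus\mathcal L_\varphi(n^*)}(c(n)-1)\,g(n).
$$

*Proof.* Node $n$ occurs exactly $c(n)$ times as a parent, so the first sum in (4) equals $\sum_{n\in\mathcal N_\varphi(n^*)}(1-c(n))g(n)$. Bound the leaf terms as before and keep the others. ∎

**Example 4.** Take a perfect binary tree of depth $d$, the uniform policy, $\ell=\eta=1$, and a single solution at a leaf. Then (2) gives $(d+1)2^d$. Corollary 3 subtracts $\sum_{j<d}(j+1)2^j=(d-1)2^d+1$ and leaves $2^{d+1}-1$. This is the exact search loss when the solution is the last leaf extracted.

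### 3.1 The Finiteness Conditions

We have written out two conditions that the original statement needs but does not list. Branching must be finite for an expansion to end. Some solution must also have a finite $\varphi^+$-value. To see why, take $\ell=\eta=1$ and give the root two children: a solution of probability 0, and the start of an infinite chain of non-solutions of probability 1. Then PHS never returns.

Nothing is lost by stating these conditions. Suppose that both are dropped and that PHS nevertheless returns some $n^*$. The proof of (3) used neither, so $n^*$ still minimizes $\varphi^+$. If $\varphi^+(n^*)=\infty$, the factor in front of the sum is infinite and the bound is vacuous. Otherwise $\mathcal N_\varphi(n^*)$ has no infinite path. Extend each of the finitely many extracted nodes down to a leaf of $\mathcal N_\varphi(n^*)$, and apply (4) to the finite tree so obtained. Its leaves belong to $\mathcal L_\varphi(n^*)$, so (2) follows.

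## 4 Conclusion

We derived the PHS guarantee from one observation about the queue and one cancelling sum. The proof never describes the order of the expansions and never decomposes the tree into paths. The algorithm enters only through the presence in the queue of a node of $\varphi$-value at most $\varphi^+(m)$. This is therefore the only point to re-examine for a variant of PHS, as Appendix A illustrates.

## A PHS with Safe State Pruning

The extended version of Orseau and Lelis (2021) also states the theorem for a variant that prunes repeated states. The conditions below cover their assumptions and their pruning algorithm. The idea of copying a path below the dominating node is theirs. Their proof also appeals to the expansion order, which we again do not need.

**Assumptions 5.**

(a) Two nodes with the same state have the same $\ell$, the same $\eta$ and the same solution status. Each child of one has a counterpart among the children of the other, with the same state and the same conditional probability.

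(b) An extracted node $n$ may be pruned, that is, discarded at no loss, only if $\pi(n)=0$ or some previously expanded node $\bar n$ with the same state has $\varphi(\bar n)\le\varphi(n)$ and $\pi(\bar n)\ge\pi(n)$.

**Theorem 6** (Upper bound with pruning). *Theorem 1 holds under Assumptions 5.*

*Proof.* Fix a solution $m$ with $\varphi^+(m)<\infty$; for other solutions (3) is trivial. It suffices to show that, until PHS returns, the queue holds a node of $\varphi$-value at most $\varphi^+(m)$. The rest of the proof of Theorem 1 is then unchanged.

Call a downward path a *route* if it ends at a solution and all its nodes have $\varphi$-value at most $\varphi^+(m)$. Suppose that a route starts at a pruned node $n$. Then $\pi(n)>0$, so (b) provides a node $\bar n$, and by (a) we can copy the route below $\bar n$. For a node $u$ of the route, let $a=g(u)-g(n)$ and $p=\pi(u)/\pi(n)$. Then

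$$
\varphi(u)=\frac{\eta(u)}{p}\left(\frac{\varphi(n)}{\eta(n)}+\frac{a}{\pi(n)}\right).
$$

Copying preserves $a$, $p$, $\eta(u)$ and $\eta(n)$, so by (b) it does not increase this value. Hence $\bar n$ starts a route of the same length.

At the start of any iteration, consider the routes whose first node has been inserted in the queue at some time. The path from $n_0$ to $m$ is one. Take a shortest, with first node $n$. If $n$ had been extracted, then an expanded node, either $n$ or $\bar n$, would start a route of that length. This node is not a solution, since the search is still running, so one of its inserted children would start a shorter route. Hence $n$ is still in the queue, and $\varphi(n)\le\varphi^+(m)$. ∎
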